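# Exact Limited-Angle Reconstruction by a Finite Learned Primal-Dual Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a continuum Learned Primal-Dual network of finite size can invert the limited-angle Radon transform exactly, invisible singularities included. We prove that it can. For every angular range, one ReLU network with four iterations, fixed integer weights and suitable bias images reconstructs all images of positive Sobolev regularity without error. This includes all images of bounded variation, and no a priori bound is needed. By changing only the biases, the same network represents any continuous operator exactly on a countable union of compact sets. We also show that it cannot invert the transform on all of $L^2$, and that exact inversion on a bounded computational domain forces the hidden layers of any such network to be rough.

**Keywords:** Inverse problems, limited-angle tomography, Learned Primal-Dual network, wavefront set, operator learning.

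**Mathematics Subject Classification:** 44A12, 35A18, 68T07.

## 1 Introduction

In limited-angle tomography, an image is to be recovered from its integrals along lines whose directions fill only part of the circle. These data determine a compactly supported image, but the problem is severely ill-posed [7, 15]. Microlocal analysis locates the difficulty. A singularity is *visible* if its direction is normal to a measured line, and the other, *invisible*, singularities leave the data smooth [16].

The Learned Primal-Dual network of Adler and Öktem [1] alternates the Radon transform and the back-projection with small convolutional networks. Andrade-Loarca, Kutyniok, Öktem and Petersen [2] introduced a continuum version, in which the filters become differential operators, and studied how it transports the wavefront set. They show that a ReLU can create new singularities. They also report that, after joint training with an inpainting network, the reconstruction appears to contain invisible edges.

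This raises the following question. *Can a finite continuum Learned Primal-Dual network create exactly the right singularities, and even return exactly the right image?* One would expect not. Each layer is Lipschitz continuous or loses finitely many derivatives, whereas the inversion is a problem of analytic continuation.

### 1.1 Main contributions

We show that the answer is affirmative. Let $\mathcal A$ be the Radon transform restricted to an arbitrarily small interval of angles, and let $\Omega=(-1,1)^2$. We construct a network $\mathcal R$ with four iterations such that

$$
\mathcal R(\mathcal Af)=f\ \text{ a.e. on }\Omega\qquad\text{for all } f\in\bigcup_{0<\sigma<1}W^{\sigma,1}(\Omega).
$$

In particular, it recovers the full wavefront set of every image of bounded variation (Corollary 4.3). The weights are fixed integers, and only one layer takes a derivative.

The biases are allowed to be images, as in the discrete architecture of [2]. Equivalently, the network may be taken bias-free, with these images stored in its initial iterates (Remark 4.4).

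The result follows from an exact representation theorem, Theorem 4.2. Every continuous operator from a countable union of compact sets of sinograms to $L^1(\Omega)$ equals this network for some choice of biases. For a single compact set, the network can also be made continuous on the whole data space. Reconstructions from noisy data then converge as the noise vanishes.

Two further results delimit the theorem. No choice of the masks that define our network inverts $\mathcal A$ on all of $L^2(\Omega)$ (Proposition 5.1). Moreover, on a bounded computational domain, no network of any size can invert $\mathcal A$ on a ball of smooth images while its hidden layers stay bounded in a Sobolev space of positive order (Proposition 5.2).

The construction exploits the missing wedge. One can place infinitely many small discs side by side so that no measured line meets two of them. A single network then runs infinitely many independent computations, and each of them has access to the complete data. Their results are added up in three back-projections. None of the three has an invisible singularity, but the median of their derivatives can be made equal to any image.

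### 1.2 Outline of the paper

Section 2 fixes the setting and the network. Section 3 analyses its individual iterations, and Section 4 proves the main results. Section 5 contains the two negative results and discusses the scope of the construction. Standard tools are stated in Appendix A.

### 1.3 Related work

#### 1.3.1 Learning invisible singularities

Networks for the invisible part of an image are designed in [2, 4, 5], where the evidence for its recovery is numerical. Wang and Zhong [19] prove stability on a slightly enlarged frequency cone, under an a priori condition on the image class. We are not aware of an earlier exact inversion result for a finite network in this setting.

#### 1.3.2 Universality of neural operators

The universality theorems in [6, 12, 13, 21] give approximation on a compact set, by networks whose width, depth or number of modes depends on the accuracy. Spatially varying biases are used in [12]. Approximation by wide networks in which only the biases are trained is studied in [20].

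The survey [10] notes that learned iterative networks should be universal if their update blocks are. Convolutional blocks are local in the continuum, so this argument does not apply to them. Our theorem gives equality at a fixed size and on non-compact sets. In this respect it resembles Kolmogorov's superposition theorem [11]. However, the free functions here are only added as biases, and the only nonlinearity is the ReLU.

#### 1.3.3 Origins of the techniques

Exactness through successive corrections is the usual route to Kolmogorov's theorem. Corrections by high-frequency spikes of mean zero, with spectrum in a cone, go back to Rudin's constructions on the polydisc [17]. Lu, Shen, Yang and Zhang [14] use the median of three networks to discard errors on thin sets. Encoding an amplitude in the shape of a binary mask is familiar from holography [3]. The separation statement in Lemma 3.2 is a case of the fan-beam uniqueness theorem of [9].

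## 2 The Radon transform and the Learned Primal-Dual network

### 2.1 Basic properties of the Radon transform

We write $z=(x,y)$, $\omega(\theta)=(\cos\theta,\sin\theta)$ and $\omega(\theta)^\perp=(-\sin\theta,\cos\theta)$. After a rotation of coordinates, the measured angles form an interval $I=(-a,a)$ with $0<a<\pi/2$. A point $(s,\theta)$ of $\Xi=\mathbb R\times I$ is identified with the *measured line* $\{z\cdot\omega(\theta)=s\}$. The Radon transform and the back-projection are

$$
\mathcal Af(s,\theta)=\frac1{\cos\theta}\int f\Big(\frac s{\cos\theta}-y\tan\theta,\,y\Big)\,dy,
\qquad
\mathcal A^*h(z)=\int_I h(z\cdot\omega(\theta),\theta)\,d\theta. \tag{2.1}
$$

Let $D\subset\mathbb R^2$ be bounded. The maps $\mathcal A\colon L^1(\mathbb R^2)\to L^1(\Xi)$ and $\mathcal A^*\colon L^1(\Xi)\to L^1(D)$ are bounded. Moreover, $\mathcal A$ is injective on $L^1(D)$ and compact from $L^2(D)$ to $L^2(\Xi)$; see [15]. We also use $\mathcal A\partial_x=\cos\theta\,\partial_s\mathcal A$.

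Images on $\Omega$ are extended by zero. Their sinograms lie in the data space

$$
Y=\{g\in L^1(\Xi): g(s,\theta)=0\text{ for }|s|>2\}.
$$

We put $Q=(-3/\cos a,\,3/\cos a)\times(-1,1)\supset\Omega$.

### 2.2 The continuum Learned Primal-Dual network

**Definition 2.1.** An *affine layer* is a map $w\mapsto Pw+b$ between tuples of functions. Here $b$ is a tuple of integrable functions, the *biases*, and $P$ is a matrix of constant-coefficient differential operators of order at most two in each variable. A *block* consists of four affine layers separated by ReLUs, together with a residual connection. A *continuum Learned Primal-Dual network* with $N$ iterations computes

$$
h_n=\Gamma_n(h_{n-1},\mathcal Af_{n-1},g),\qquad f_n=\Lambda_n(f_{n-1},\mathcal A^*h_n),\qquad n=1,\dots,N,
$$

from $f_0=0$ and $h_0=0$, where $\Gamma_n$ and $\Lambda_n$ are blocks. The iterates are tuples of functions on $\Xi$ and $\mathbb R^2$, respectively, and $\mathcal A,\mathcal A^*$ act on each channel. The output $\mathcal R(g)$ is the first channel of $f_N$.

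The network is *defined at* $g$ if all the integrals exist almost everywhere and all layers return locally integrable functions. Derivatives are taken in the sense of distributions.

Thus the ReLU is only applied to functions, and it always means the pointwise operation $\max\{w,0\}$. The extension to distributions in [2] is based on the positive support. It agrees with the pointwise operation on piecewise continuous functions, but not on all measurable ones, and we do not use it.

### 2.3 A network with four iterations

A *mask* is a measurable function with bounded support and values in $\{-1,0,1\}$. We denote by $\operatorname{med}$ the median of three numbers. For $b\ge0$ we put $\operatorname{clip}(t,b)=\max\{-b,\min\{t,b\}\}$.

Let $b(x,y)=1_Q(x,y)\,b_0(y)$ with $0\le b_0\in L^1(-1,1)$. Let $\tau$ be a bounded function on $\Xi$ with bounded support. Given masks $\chi_2,\chi_3$ on $\mathbb R^2$ and $\mu_2,\mu_3,\mu_4^1,\mu_4^2,\mu_4^3$ on $\Xi$, consider

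$$
\begin{aligned}
h_1&=g, & f_1&=\operatorname{clip}(\mathcal A^*h_1,b),\\
h_2&=\mu_2\,\mathcal Af_1, & f_2&=\chi_2\,\mathcal A^*h_2,\\
h_3&=\mu_3\operatorname{ReLU}(\mathcal Af_2-\tau), & f_3&=\chi_3\,\mathcal A^*h_3,\\
h_4^i&=\mu_4^i\,\mathcal Af_3, & f_4&=\operatorname{med}\big(\partial_x\mathcal A^*h_4^1,\ \partial_x\mathcal A^*h_4^2,\ \partial_x\mathcal A^*h_4^3\big).
\end{aligned} \tag{2.2}
$$

**Lemma 2.2.** *The scheme (2.2) is a continuum Learned Primal-Dual network with four iterations. Its filters are integer multiples of the identity or of $\partial_x$. Only its biases depend on $b$, $\tau$ and the masks.*

*Proof.* We have $\operatorname{clip}(t,b)=\operatorname{ReLU}(t+b)-\operatorname{ReLU}(t-b)-b$. By (2.1), $|\mathcal Af_1|\le\|b_0\|_1/\cos a$. It follows that all functions multiplied by a mask in (2.2) are bounded by a constant $M$ independent of $g$. For $|F|\le M$ and a mask $\mu$,

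$$
\mu F=\operatorname{clip}(F,M1_{\{\mu=1\}})-\operatorname{clip}(F,M1_{\{\mu=-1\}}),
$$

which takes one ReLU layer.

The median is the sum minus the maximum and the minimum. Since $\max\{t,t'\}=t+\operatorname{ReLU}(t'-t)$, it takes two ReLU layers. Finally, the identity $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$ carries channels through unused layers and cancels the residual connections. ∎

## 3 Analysis of the individual iterations

### 3.1 Encoding the data

The first iteration computes $\mathcal E(g)=\operatorname{clip}(\mathcal A^*g,b)$. We begin by choosing $b$ so that no information is lost.

**Lemma 3.1.** *Let $K_1\subset K_2\subset\cdots$ be compact subsets of $Y$. There is a $b_0$ for which $\mathcal E$ is injective on $\bigcup_jK_j$.*

*Proof.* We first show that $\mathcal A^*\colon Y\to L^1(Q)$ is injective. In the strip $|y|<1$, the function $\mathcal A^*g$ vanishes outside $Q$. Its Fourier transform in $x$ is

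$$
\int_I e^{\mathrm i\xi y\tan\theta}\,\widehat g\Big(\frac{\xi}{\cos\theta},\theta\Big)\frac{d\theta}{\cos\theta},
$$

where $\widehat g$ is the Fourier transform in $s$. This is an entire function of $y$, so it vanishes identically if $\mathcal A^*g=0$ on $Q$. For each $\xi\ne0$ we then have $\widehat g(\xi/\cos\theta,\theta)=0$ for almost every $\theta$. Hence $g=0$.

Now let $P_j$ be the compact set of pairs $g,g'\in K_j$ with $\|g-g'\|_1\ge1/j$. The function

$$
d_M=1_Q\,\big|\operatorname{clip}(\mathcal A^*g,M)-\operatorname{clip}(\mathcal A^*g',M)\big|
$$

increases with $M$ and is nonzero for large $M$. By compactness there is an $M_j\ge1$ for which $\int d_{M_j}$ has a positive lower bound on $P_j$.

Let $E_j$ be the set of $y\in(-1,1)$ such that the fractional part of $ky$ is less than $2^{-j}/M_j$. As the integer $k$ tends to infinity, $1_{E_j}$ converges weak-$*$ to the constant $2^{-j}/M_j$. The functions $d_{M_j}$ form a compact subset of $L^1(Q)$. We can therefore fix $k$ so that $\int d_{M_j}(x,y)1_{E_j}(y)\,dz>0$ for all pairs in $P_j$.

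The function $b_0=\sum_jM_j1_{E_j}$ is integrable. For $y\in E_j$ we have $|\mathcal E(g)-\mathcal E(g')|\ge d_{M_j}$, which proves the claim. ∎

From now on $b$ is fixed. We equip

$$
\mathcal B=\{u\in L^1(Q):|u|\le b\}
$$

with the weak topology of $L^1(Q)$. It is compact and metrisable, being the Hausdorff image of the weak-$*$ unit ball of $L^\infty(Q)$ under multiplication by $b$. The map $\mathcal E\colon Y\to\mathcal B$ is continuous. We regard the last three iterations as functions of $u=f_1\in\mathcal B$.

### 3.2 Decoupling by the missing wedge

Choose $L\ge3$ so large that every line joining $Q$ to the unit disc about $(0,-L)$ is measured. For $n\ge1$, let the *room* $W_n$ be the open disc with centre $(2^{-n},-L)$ and radius $2^{-n-2}\cos a$. Its *shadow* $\Sigma_n\subset\Xi$ is the set of measured lines meeting it.

A line in $\Sigma_n$ crosses $\{y=-L\}$ at a point with $|x-2^{-n}|<2^{-n-2}$. These intervals are disjoint, so **the shadows are pairwise disjoint**.

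We take $\chi_2,\chi_3$ to vanish outside the rooms, and $\tau$ and the other masks to vanish outside the shadows. On $W_n$, a back-projection depends only on the values of its argument on $\Sigma_n$. On $\Sigma_n$, the sinograms $\mathcal Af_2$ and $\mathcal Af_3$ depend only on the values of $f_2$ and $f_3$ on $W_n$. Hence the parameters can be chosen independently for each pair $(W_n,\Sigma_n)$, and $\mathcal A^*h_4^i$ is the sum of the contributions of the rooms.

Every room can read all of $u$. For a point $q$ in a room and a finite union of intervals $T\subset I$, let $S(q,T)$ be the union of the lines through $q$ with angle in $T$. Define

$$
\zeta_{q,T}(u)=\int_T\mathcal Au(q\cdot\omega(\theta),\theta)\,d\theta=\int_{S(q,T)}\frac{u(z)}{|z-q|}\,dz .
$$

**Lemma 3.2.** *The functionals $\zeta_{q,T}$ are continuous on $\mathcal B$. For fixed $T$ they are Lipschitz in $q$, uniformly on $\mathcal B$. Those whose vertex $q$ lies on a given open vertical segment in a room separate the points of $\mathcal B$.*

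*Proof.* The kernel is bounded on $Q$, which gives continuity. The symmetric difference of $S(q,T)$ and $S(q',T)$ meets each horizontal section of $Q$ in a set of length at most $C_T|q-q'|$. Since $|u|\le b_0(y)$ and $|z-q|\ge1$, the Lipschitz bound follows.

Suppose that all these functionals vanish at $u\in\mathcal B-\mathcal B$, and write $q=(x_0,y_0)$. Then $\mathcal Au$ vanishes on almost every measured line through $q$. Integration against $(-\tan\theta)^k/\cos\theta$ gives

$$
\int_Qu(x,y)\,(x-x_0)^k(y-y_0)^{-k-1}\,dz=0,\qquad k\ge0,
$$

for $y_0$ in an interval. The left side is holomorphic in $y_0\in\mathbb C\setminus[-1,1]$. Its expansion at infinity shows that all polynomial moments of $u$ vanish, so $u=0$. ∎

### 3.3 Evaluating a functional in one room

**Proposition 3.3.** *Let $W$ be a room with centre $o$ and shadow $\Sigma$. Let $c\colon\mathcal B\to\mathbb R$ be continuous and let $\varepsilon>0$. One can choose $\chi_2,\chi_3$ on $W$ and $\mu_2,\mu_3,\tau$ on $\Sigma$, with $|\tau|\le1$, so that the following holds. There are $\delta>0$ and an open set $U\subset\Sigma$, containing all measured lines through $o$, such that the functions $F_u=(\mathcal Af_3)|_U$ satisfy:*

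1. *$|\delta^{-1}\cos\theta\,F_u(s,\theta)-c(u)|\le\varepsilon$ on $U$ for all $u\in\mathcal B$;*
2. *the $F_u$ are bounded in $W^{1,\infty}(U)$, and $u\mapsto(F_u,\partial_sF_u)$ is continuous from $\mathcal B$ to $L^\infty(U)\times L^1(U)$.*

*Proof.* All estimates below are uniform in $u$.

*Step 1: a shallow network for $c$.* Consider finite linear combinations $\ell$ of the $\zeta_{q,T}$ with $q$ on an open vertical radius of $W$. By Lemma 3.2, the functions $e^{\ell}$ span a unital algebra that separates the points of $\mathcal B$. This algebra is dense in $C(\mathcal B)$ by the Stone–Weierstrass theorem. Replacing the exponential by piecewise linear functions, we obtain

$$
\sup_{u\in\mathcal B}\Big|c(u)-\sum_{j}\alpha_j\operatorname{ReLU}(\ell_j(u)-\tau_j)\Big|<\frac\varepsilon2,
\qquad
\ell_j=\sum_kw_{jk}\,\zeta_{q_{jk},T_{jk}}, \tag{3.1}
$$

with finite sums and nonzero $\alpha_j,w_{jk}$.

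We make two small perturbations that preserve (3.1). First, choose distinct measured lines $L_j$ through $o$ with angles $\theta_j$ near $0$. Move the vertices so that they are pairwise distinct and $q_{jk}\in L_j\setminus\{o\}$. Second, remove short intervals from the $T_{jk}$, so that they become compact and avoid the angles of all lines joining two vertices. This is allowed because $\mathcal Au$ is uniformly bounded.

*Step 2: the mask $\mu_2$.* Take $\rho>0$ so small that the closed discs of radius $\rho$ about the $q_{jk}$ are disjoint, lie in $W$, and miss $L_{j'}$ for $j'\ne j$. Require also that $|(q-q')\cdot\omega(\theta)|>2\rho$ for distinct vertices $q,q'$ and all $\theta\in\bigcup T_{jk}$. Let $\mu_2$ be the indicator function of

$$
\bigcup_{j,k}\big\{(s,\theta):\theta\in T_{jk},\ |s-q_{jk}\cdot\omega(\theta)|<\rho\big\}.
$$

If $|z-q_{jk}|<\rho$, a line through $z$ belongs to this set exactly when its angle lies in $T_{jk}$. Thus

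$$
\mathcal A^*h_2(z)=\zeta_{z,T_{jk}}(u)\qquad\text{for }|z-q_{jk}|<\rho. \tag{3.2}
$$

*Step 3: the mask $\chi_2$ and the threshold.* Let $D_{jk}$ be the axis-parallel rectangle with centre $q_{jk}$, width $\rho$ and height $\eta_1|w_{jk}|\cos\theta_j$. Put $\chi_2=\sum\operatorname{sgn}(w_{jk})1_{D_{jk}}$.

For small $\eta_1$, the line $L_j$ crosses $D_{jk}$ through its horizontal sides, along a chord of length $\eta_1|w_{jk}|$. It misses the rectangles belonging to other $j$. By (3.2) and Lemma 3.2,

$$
\mathcal Af_2(L_j)=\eta_1\ell_j(u)+O(\eta_1^2). \tag{3.3}
$$

The lines in small disjoint neighbourhoods $N_j\subset\Sigma$ of the $L_j$ cross the same horizontal sides. By (2.1), $\mathcal Af_2$ is uniformly Lipschitz on $N_j$. Put $\tau=\sum_j\eta_1\tau_j1_{N_j}$. Then $|\tau|\le1$ for small $\eta_1$.

*Step 4: the mask $\mu_3$.* For small $\eta_2$, the set

$$
E_j=\big\{(s,\theta):|\theta-\theta_j|<\eta_2|\alpha_j|/2,\ |s-o\cdot\omega(\theta)|<\eta_2\big\}
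$$

lies in $N_j$. Put $\mu_3=\sum_j\operatorname{sgn}(\alpha_j)1_{E_j}$. For $|z-o|<\eta_2$, the back-projection $\mathcal A^*h_3$ equals

$$
Z_u(z)=\sum_j\operatorname{sgn}(\alpha_j)\int_{|\theta-\theta_j|<\eta_2|\alpha_j|/2}\operatorname{ReLU}\big(\mathcal Af_2(z\cdot\omega(\theta),\theta)-\eta_1\tau_j\big)\,d\theta .
$$

This is uniformly Lipschitz in $z$. By (3.1) and (3.3), choosing first $\eta_1$ and then $\eta_2$ small gives $|Z_u(o)/(\eta_1\eta_2)-c(u)|\le3\varepsilon/4$.

*Step 5: the mask $\chi_3$.* Let $\chi_3=1_D$, where $D$ is the axis-parallel rectangle with centre $o$, width $\eta_2$ and height $\eta_3$. Put

$$
U=\{(s,\theta)\in\Xi:|s-o\cdot\omega(\theta)|<\eta_3\}.
$$

For small $\eta_3$, each line in $U$ crosses $D$ through its horizontal sides, within distance $O(\eta_3)$ of $o$. By (2.1), the $F_u$ are bounded in $W^{1,\infty}(U)$, and

$$
\cos\theta\,F_u=\eta_3Z_u(o)+O(\eta_3^2),\qquad \cos\theta\,\partial_sF_u=\mathcal A(1_D\,\partial_xZ_u)\quad\text{on }U.
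$$

This gives the first assertion with $\delta=\eta_1\eta_2\eta_3$.

Finally, let $u_n\to u$ in $\mathcal B$. The functions (3.2) converge pointwise, and hence uniformly by Lemma 3.2. Therefore $Z_{u_n}\to Z_u$ and $F_{u_n}\to F_u$ uniformly. The bounded sequence $\partial_xZ_{u_n}$ converges weakly to $\partial_xZ_u$ in $L^2(D)$. Since $\mathcal A$ is compact, $\partial_sF_{u_n}\to\partial_sF_u$ in $L^2(U)$, and so in $L^1(U)$. ∎

### 3.4 Amplification by the last back-projection

We have no lower bound for the signal strength $\delta$. The next result shows that none is needed: the last iteration provides any gain $\gamma$ on a sufficiently small square, provided the output oscillates in a visible direction.

**Proposition 3.4.** *Let $U\subset\Xi$ be bounded and open, and let $\mathcal F$ be a bounded subset of $W^{1,\infty}(U)$. Let $\theta_0\in I$ and $\omega_0=\omega(\theta_0)$. Let*

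$$
R=\{z:z\cdot\omega_0\in J_1,\ z\cdot\omega_0^\perp\in J_2\}
$$

*be a closed square of side $l$ with $J_1\times\{\theta_0\}\subset U$. Let $m(t)=\sum_{0<|j|\le N}\widehat m_je^{\mathrm ijt}$ be real-valued, and let $\gamma>0$ satisfy*

$$
\gamma\, l\sum_j|\widehat m_j|\le\cos a. \tag{3.4}
$$

*For every disc $D$, every $\varepsilon>0$ and all sufficiently large $\lambda$, there is a mask $\mu$ with compact support in $U\cap\{|\theta-\theta_0|<\varepsilon\}$ such that*

$$
\big\|\partial_x\mathcal A^*(\mu F)-\gamma\,1_R(z)\,F(z\cdot\omega_0,\theta_0)\,m(\lambda z\cdot\omega_0)\big\|_{L^1(D)}\le\varepsilon\qquad\text{for all }F\in\mathcal F. \tag{3.5}
$$

*Moreover, $\partial_x\mathcal A^*(\mu F)$ is locally integrable on $\mathbb R^2$ for every $F\in W^{1,\infty}(U)$. On each bounded set $D'$,*

$$
\|\partial_x\mathcal A^*(\mu F)\|_{L^1(D')}\le C(\mu,D')\big(\|F\|_\infty+\|\partial_sF\|_1\big). \tag{3.6}
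$$

*Proof.* *Step 1: a smooth multiplier.* Approximate $1_{J_1}$ in $L^1$ by a smooth function $0\le\psi_1\le1$ supported in the interior of $J_1$. Approximate $1_{J_2}$ in $L^1$ by a real Schwartz function $\psi_2$ with $\|\psi_2\|_1\le2l$ whose Fourier transform $\widehat\psi_2(\xi)=\int\psi_2(t)e^{-\mathrm it\xi}dt$ has compact support. With $\vartheta=\theta-\theta_0$, define

$$
\beta(s,\theta)=\frac{\gamma\,\psi_1(s)}{2\pi\cos\theta}\sum_j\frac{\widehat m_j}{\mathrm i\operatorname{sgn}j}\,e^{\mathrm ij\lambda s}\,\widehat\psi_2(j\lambda\vartheta).
$$

This function is real and smooth, and $|\beta|\le1/\pi$ by (3.4). It is supported where $|\vartheta|\le C/\lambda$, so $\beta\in C_c^\infty(U)$ for large $\lambda$. On its support,

$$
\cos\theta\,\partial_s\beta=\frac{\gamma\,\psi_1(s)}{2\pi}\sum_j\widehat m_j\,|j|\lambda\,e^{\mathrm ij\lambda s}\,\widehat\psi_2(j\lambda\vartheta)+O(1).
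$$

Put $p=z\cdot\omega_0$ and $q=z\cdot\omega_0^\perp$, so that $z\cdot\omega(\theta)=p\cos\vartheta+q\sin\vartheta$. In the back-projection of the $j$th term we substitute $\xi=j\lambda\vartheta$. The phase becomes $j\lambda p+q\xi+O(1/\lambda)$. Since $\psi_1F$ is Lipschitz near $\theta=\theta_0$, Fourier inversion gives

$$
\mathcal A^*(\cos\theta\,F\,\partial_s\beta)(z)=\gamma\,\psi_1(p)\psi_2(q)\,F(p,\theta_0)\,m(\lambda p)+O(1/\lambda), \tag{3.7}
$$

uniformly for $z\in D$ and $F\in\mathcal F$.

*Step 2: the mask.* For a large integer $k$, put $\theta^n=n/k$ and $\varphi_n(s)=\theta^n+\beta(s,\theta^n)/k$. Define

$$
\mu(s,\theta)=\sum_n\big(1_{\{\theta<\varphi_n(s)\}}-1_{\{\theta<\theta^n\}}\big).
$$

The summands have disjoint supports because $|\beta|<1/2$. Thus $\mu$ is a mask supported within distance $1/k$ of $\operatorname{supp}\beta$. For a test function $\psi$ on $\mathbb R^2$, integration by parts in $s$ gives

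$$
\langle\partial_x\mathcal A^*(\mu F),\psi\rangle
=\langle\mathcal A^*(\cos\theta\,\mu\,\partial_sF),\psi\rangle
+\sum_n\int\varphi_n'(s)\,\big(\cos\theta\,F\,\mathcal A\psi\big)(s,\varphi_n(s))\,ds. \tag{3.8}
$$

The $n$th summand is the integral of $\psi$ against the push-forward of $\varphi_n'(s)(\cos\theta\,F)(s,\varphi_n(s))\,ds\,dt$ under

$$
(s,t)\mapsto s\,\omega(\varphi_n(s))+t\,\omega(\varphi_n(s))^\perp .
$$

This map preserves the distance to the origin. Its Jacobian $1-t\varphi_n'(s)$ vanishes only on a null set. The push-forward therefore has a locally integrable density, and (3.6) follows.

*Step 3: comparison.* Fix $\lambda$ and let $k\to\infty$. For $z\in D$, the map $s\mapsto z\cdot\omega(\varphi_n(s))$ is then a contraction. Hence $z$ has exactly one preimage $(s,t)$, and $s=z\cdot\omega(\theta^n)+O(1/k)$. The density of the $n$th summand at $z$ is

$$
\frac1k\,(\cos\theta\,F\,\partial_s\beta)(z\cdot\omega(\theta^n),\theta^n)+O_\lambda(k^{-2}).
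$$

There are $O(k)$ nonzero summands. Their sum is a Riemann sum, and it converges to the left side of (3.7) uniformly in $z\in D$ and $F\in\mathcal F$.

The first term on the right of (3.8) has density $O(1/\lambda+1/k)$, since this bounds the length of the angular range of $\mu$. Choosing $\psi_1,\psi_2$, then $\lambda$, and then $k$ proves (3.5). ∎

## 4 Exact representation and reconstruction

### 4.1 The correction step

Proposition 3.4 produces only oscillations of mean zero. We use oscillations that are nearly constant apart from thin spikes, and we place the spikes differently in the three channels. The median then ignores them.

We use three facts about the median. It is $1$-Lipschitz for the maximum norm, it commutes with adding the same number to all entries, and it lies between any two of its entries.

**Proposition 4.1.** *Let $v\colon\mathcal B\to L^1(\Omega)^3$ and $H\colon\mathcal B\to L^1(\Omega)$ be continuous. Let $D\supset\Omega$ be a disc and let $\varepsilon>0$. Suppose that finitely many rooms are in use. One can choose the parameters in finitely many further rooms so that their contribution $w=(w_1,w_2,w_3)$ to $(\partial_x\mathcal A^*h_4^i)_{i=1}^3$ is a continuous map $\mathcal B\to L^1_{\rm loc}(\mathbb R^2)^3$ and, for all $u\in\mathcal B$,*

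$$
\|w_i(u)\|_{L^1(D)}\le3\,\|H(u)-\operatorname{med}v(u)\|_{L^1(\Omega)}+\varepsilon, \tag{4.1}
$$

$$
\|H(u)-\operatorname{med}(v(u)+w(u))\|_{L^1(\Omega)}\le\varepsilon. \tag{4.2}
$$

*Proof.* The residuals $H(u)-\operatorname{med}v(u)$ form a compact subset of $L^1(\Omega)$. Average them over a fine grid of open squares $P_j$. This gives functions

$$
r(u)=\sum_jc_j(u)1_{P_j},\qquad c_j\in C(\mathcal B),
$$

each within $\varepsilon/2$ of the corresponding residual and of no larger $L^1$ norm.

Let $0<\eta<1$, to be fixed at the end. Choose a Fejér kernel $\Phi\ge0$ of mean one such that $\Phi\le\eta$ outside the $\eta$-neighbourhood of $2\pi\mathbb Z$. Put

$$
m_i(t)=1-\Phi(t-2\pi i/3),\qquad i=1,2,3.
$$

Each $m_i$ has mean zero, and $|m_i|$ has mean at most $2$.

For each $j$, apply Proposition 3.3 in a new room to $c_j$, with accuracy $\eta$. This yields $U_j$, $\delta_j$ and functions $F_u^j$. Every point of $P_j$ lies on a line of $U_j$, namely the line through the centre of that room. All sufficiently small squares centred at the point and aligned with this line satisfy the hypotheses of Proposition 3.4 for $U_j$, $m_i$ and any $\gamma\le1/\delta_j$.

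By Vitali's theorem, finitely many disjoint squares of this kind, each contained in its $P_j$, have a union $S$ with $|\Omega\setminus S|<\eta$. After slight rotations, the angles $\theta_R$ of these squares $R$ are pairwise distinct.

For each $R\subset P_j$ and each $i$, apply Proposition 3.4 with $m=m_i$, $\gamma=\cos\theta_R/\delta_j$ and a common large $\lambda$. We take the tolerances so small that their sum is at most $\eta$ and the masks of different squares have disjoint angular supports. For each $i$, the sum of these masks defines $\mu_4^i$ on the new shadows. Continuity of $w$ follows from (3.6) and Proposition 3.3.

Put $\phi(z)=z\cdot\omega(\theta_R)$ on $R$, and let $\widetilde w_i=1_S\,r\,m_i(\lambda\phi)$. For large $\lambda$ we have $\int_R|m_i(\lambda\phi)|\le3|R|$ for every $R$. Since $r$ is constant on $R$ and $|\Omega|=4$, it follows that

$$
\|\widetilde w_i\|_1\le3\|r\|_1,\qquad
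\|w_i-\widetilde w_i\|_{L^1(D)}\le\eta+\eta\int_S|m_i(\lambda\phi)|\le13\eta. \tag{4.3}
$$

This gives (4.1) for small $\eta$.

Let $T$ be the union of $\Omega\setminus S$ and the set where $\lambda\phi$ is within $\eta$ of $(2\pi/3)\mathbb Z$. For large $\lambda$ we have $|T|\le5\eta$. Outside $T$, all three $\widetilde w_i$ differ from $r$ by at most $\eta|r|$. On $T$, at least two of them have modulus at most $|r|$. Consequently,

$$
|\operatorname{med}(v+\widetilde w)-\operatorname{med}v-r|\le\eta|r|+2\cdot1_T\Big(\max_i|v_i|+|r|\Big).
$$

The functions $\max_i|v_i(u)|+|r(u)|$ do not depend on $\eta$. They form a compact, hence uniformly integrable, subset of $L^1(\Omega)$. The integral of the right side therefore tends to zero with $\eta$, uniformly in $u$. Together with (4.3), this gives (4.2). ∎

### 4.2 The main results

**Theorem 4.2.** *Let $K$ be the union of compact sets $K_1,K_2,\ldots\subset Y$, and let $G\colon K\to L^1(\Omega)$ be continuous on each $K_n$. There are biases for which the network (2.2) is defined on $K$ and*

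$$
\mathcal R(g)=G(g)\quad\text{a.e. on }\Omega,\qquad\text{for every }g\in K.
$$

*If $K$ is compact and $G$ is continuous, one can arrange in addition that $\mathcal R$ is defined on all of $Y$ and is continuous from $Y$ to $L^1_{\rm loc}(\mathbb R^2)$.*

*Proof.* Passing to finite unions, we may assume that the $K_n$ increase. Choose $b$ by Lemma 3.1. Then $\mathcal E$ maps $K_n$ homeomorphically onto a closed subset of $\mathcal B$. By Dugundji's theorem there are continuous maps $H_n\colon\mathcal B\to L^1(\Omega)$ with $H_n\circ\mathcal E=G$ on $K_n$.

Let $D_n$ be the disc of radius $n+1$ about the origin, and put $v^0=0$. At stage $n$, apply Proposition 4.1 to $v^{n-1}$, $H_n$ and $D_n$, with $\varepsilon=2^{-n}$. Call the result $w^n$ and put $v^n=v^{n-1}+w^n$. All parameters left unassigned are set to zero. By Subsection 3.2, these choices define one network of the form (2.2).

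Let $g\in K_k$ and $u=\mathcal E(g)$. For $n>k$ we have $H_n(u)=H_{n-1}(u)=G(g)$. Combining (4.2) at stage $n-1$ with (4.1) at stage $n$ gives

$$
\|w_i^n(u)\|_{L^1(D_n)}\le3\cdot2^{1-n}+2^{-n}=7\cdot2^{-n}. \tag{4.4}
$$

Hence $v^n(u)$ converges in $L^1_{\rm loc}(\mathbb R^2)^3$ to some $v$.

The sinogram $h_4^i$ is bounded and has bounded support, and its pieces from different stages have disjoint supports. Their sum therefore converges to $h_4^i$ in $L^1(\Xi)$. It follows that $\partial_x\mathcal A^*h_4^i=v_i$ in the sense of distributions. So the network is defined at $g$, and $\mathcal R(g)=\operatorname{med}v$. Letting $n\to\infty$ in (4.2) gives $\operatorname{med}v=G(g)$ on $\Omega$.

If $K$ is compact and $G$ is continuous, take all $K_n$ equal to $K$ and all $H_n$ equal. Then (4.4) holds for every $u\in\mathcal B$ and $n\ge2$. The continuous maps $v^n$ converge uniformly on $\mathcal B$, which proves the last assertion. ∎

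**Corollary 4.3.** *Let $0<a<\pi/2$ be arbitrary.*

1. *There is one network (2.2) such that $\mathcal R(\mathcal Af)=f$ a.e. on $\Omega$ for every $f\in\bigcup_{0<\sigma<1}W^{\sigma,1}(\Omega)$. In particular, $\operatorname{WF}(\mathcal R(\mathcal Af))=\operatorname{WF}(f)$ over $\Omega$ for every $f\in BV(\Omega)$.*
2. *For every compact $X\subset L^1(\Omega)$, there is a network (2.2) that is continuous on $Y$, reconstructs every $f\in X$ exactly, and satisfies*

$$
\lim_{\delta\to0}\ \sup\big\{\|\mathcal R(\mathcal Af+e)-f\|_{L^1(\Omega)}:f\in X,\ e\in Y,\ \|e\|_1\le\delta\big\}=0.
$$

*Proof.* The sets $X_n=\{f:\|f\|_{W^{1/n,1}(\Omega)}\le n\}$, $n\ge2$, are compact in $L^1(\Omega)$. Their union is the class in the first assertion, and it contains $BV(\Omega)$. Since $\mathcal A$ is continuous and injective, its inverse is continuous on each compact set $\mathcal AX_n$. Apply Theorem 4.2 to $G=\mathcal A^{-1}$.

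For the second assertion, apply the compact case to $K=\mathcal AX$. The limit follows from the continuity of $\mathcal R$ and the compactness of $X$. ∎

**Remark 4.4.** The continuum network in [2] has no biases, but it accepts arbitrary initial iterates $(f_0,h_0)$. Our finitely many biases can be stored in additional channels of these iterates and carried through all blocks. Thus a single bias-free network with integer weights represents every operator in Theorem 4.2, and the initialisation alone selects the operator.

**Remark 4.5.** The Fourier transforms of the three functions $\partial_x\mathcal A^*h_4^i$ are supported in the closed visible cone. All invisible singularities of the reconstruction are therefore created by the two ReLU layers that compute the median.

## 5 Limits of exact reconstruction

### 5.1 Images without regularity

The hypothesis on $K$ in Theorem 4.2 cannot simply be dropped. In (2.2), the map $g\mapsto(\mathcal A^*h_4^i)_{i=1}^3$ is continuous from $Y$ to $L^1(\Omega)^3$ for every choice of the parameters. The following result therefore applies to all these networks.

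**Proposition 5.1.** *There is no continuous map $V\colon Y\to L^1(\Omega)^3$ such that, for every $f\in L^2(\Omega)$, the distribution $v(f)=\partial_xV(\mathcal Af)$ belongs to $L^1(\Omega)^3$ and has median $f$.*

*Proof.* Suppose that $V$ exists. On $\mathbb R^3$ define

$$
P_+(v)=v_1+v_2+v_3-2\min_iv_i,\qquad P_-(v)=2\max_iv_i-(v_1+v_2+v_3).
$$

Each is a maximum of three linear forms, and hence the support function of a triangle $C_\pm$. We have $P_\pm=\Psi\pm\operatorname{med}$, where $\Psi=\max-\min\ge0$.

Fix $0\le\varphi\in C_c^\infty(\Omega)$ with integral one, and put $J(f)=\int\varphi\,\Psi(v(f))<\infty$. Mollifying measurable maximisers shows that

$$
J(f)=\sup_{\nu_\pm}\ -\frac12\int\partial_x\big(\varphi\,(\nu_++\nu_-)\big)\cdot V(\mathcal Af), \tag{5.1}
$$

where the supremum is over smooth maps $\nu_\pm\colon\Omega\to C_\pm$. Thus $J$ is lower semicontinuous for the norm $\|\mathcal Af\|_1$.

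Let $d>0$, $\kappa_\lambda(y)=\operatorname{sgn}\sin(\lambda y)$ and $f_\lambda=f+d\kappa_\lambda$ on $\Omega$. As $\lambda\to\infty$, $f_\lambda\to f$ weakly in $L^2$. Hence $\mathcal Af_\lambda\to\mathcal Af$ in $Y$, and $V(\mathcal Af_\lambda)\to V(\mathcal Af)$. Since $\operatorname{med}v(f_\lambda)=f_\lambda$,

$$
J(f_\lambda)-\int\varphi\,\kappa_\lambda f_\lambda
\ge\int\varphi\,\big(1_{\{\kappa_\lambda=-1\}}\nu_++1_{\{\kappa_\lambda=1\}}\nu_-\big)\cdot\partial_xV(\mathcal Af_\lambda).
$$

The indicator functions depend only on $y$ and tend weak-$*$ to $1/2$. After integration by parts in $x$, the right side converges to the expression under the supremum in (5.1). Also $\int\varphi\,\kappa_\lambda f_\lambda\to d$. Therefore

$$
\liminf_{\lambda\to\infty}J(f+d\kappa_\lambda)\ge J(f)+d. \tag{5.2}
$$

Put $f^0=0$, $f^n=f^{n-1}+\kappa_{\lambda_n}/n$ and $t_n=\sum_{k\le n}1/(2k)$. By (5.2) and lower semicontinuity, we can choose $\lambda_n$ and $\rho_n>0$ successively so that the sets

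$$
O_n=\{f\in L^2(\Omega):\|\mathcal A(f-f^n)\|_1\le\rho_n\}
$$

are nested and $J>t_n$ on $O_n$. We can also require $\|f^n\|_2^2\le\|f^{n-1}\|_2^2+5/n^2$.

The bounded sequence $(f^n)$ has a weak limit point $f$. It lies in every $O_n$, because these sets are closed and convex. Then $J(f)=\infty$, a contradiction. ∎

### 5.2 Roughness of the hidden layers

The hidden layers in our construction oscillate at arbitrarily fine scales. Some roughness is unavoidable, whatever the size of the network.

**Proposition 5.2.** *Let $k\in\mathbb N$ and $X=\{f\in C_c^\infty(\Omega):\|f\|_{C^k}\le1\}$. Suppose that a network as in Definition 2.1 reconstructs every $f\in X$ exactly on $\Omega$. Suppose also that all images it passes to $\mathcal A$ are supported in a fixed disc $D\supset\Omega$ about the origin. Let $\Xi_D$ be the set of measured lines meeting $D$.*

*Then for every $\sigma>0$ there is an affine layer whose output $w$ has the following property: the differences $w(\mathcal Af)-w(0)$, $f\in X$, do not form a bounded subset of $H^\sigma(D)$, or of $H^\sigma(\Xi_D)$ in the case of a dual layer.*

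*Proof.* Suppose that all these differences are bounded for some $\sigma>0$. The computation restricted to $D$ and $\Xi_D$ is self-contained. On these domains $\mathcal A$, $\mathcal A^*$, the ReLU and addition are Lipschitz in $L^2$.

If $d$ and $d'$ are the differences entering and leaving an affine layer, then $\|d'\|_{H^{-4}}\le C\|d\|_2$. By (A.1), $\|d'\|_2\le C\|d\|_2^{\sigma/(4+\sigma)}$. There are finitely many layers, so for some $\alpha>0$,

$$
\|f\|_2\le C\|\mathcal Af\|_2^\alpha\qquad\text{for all }f\in X.
$$

Now take $f=\lambda^{-k}\psi(z)\cos(\lambda y)$ with a sufficiently small nonzero $\psi\in C_c^\infty(\Omega)$. Then $\|f\|_2$ is of order $\lambda^{-k}$. Integration by parts in (2.1) shows that $\|\mathcal Af\|_2$ decays faster than any power of $\lambda$. This is a contradiction. ∎

### 5.3 Interpretation

Corollary 4.3 shows that the distinction between visible and invisible singularities does not restrict what the continuum Learned Primal-Dual architecture can represent. The ill-posedness of the problem appears instead in the roughness of the hidden layers. Any microlocal theory that limits what such a network recovers must therefore make assumptions on its biases, its initialisation or its hidden layers.

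These are existence results in the continuum. The biases carry infinitely many degrees of freedom, and the network uses a bounded region outside $\Omega$ as working space. We make no claim about training or about a fixed pixel grid, and the stability of the inverse problem is unchanged. We do not know whether exact inversion is possible with constant biases and zero initialisation.

## Appendix A. Standard results

**Dugundji's theorem [8].** A continuous map from a closed subset of a metric space to a Banach space has a continuous extension to the whole space.

**Vitali's covering theorem.** Let $P\subset\mathbb R^2$ be bounded and open. Consider a family of closed squares in $P$, of arbitrary orientations, that contains arbitrarily small squares centred at each point of $P$. For every $\eta>0$, finitely many disjoint members of the family cover $P$ up to a set of measure less than $\eta$.

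**Interpolation.** On a bounded Lipschitz domain, for $\sigma>0$,

$$
\|w\|_{L^2}\le C\,\|w\|_{H^{-4}}^{\sigma/(4+\sigma)}\,\|w\|_{H^\sigma}^{4/(4+\sigma)}. \tag{A.1}
$$

Here the spaces consist of restrictions from $\mathbb R^2$. The inequality follows from the one on $\mathbb R^2$ by means of the universal extension operator of [18].
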